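# Limiting Subgradients and Well-Posedness of Minimal Time Problems outside σ-Porous Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal time problems in Banach spaces with closed targets and a constant closed, bounded, convex velocity set having the origin in its interior. We find a necessary and sufficient condition on the velocity set under which, for every target, optimal solutions exist outside a σ-porous set in the sense of De Blasi, Myjak, and Papini. The same condition characterizes compactness of minimizing sequences, and validity of the projection estimate for limiting subgradients, outside such sets. It holds for all fully 2-convex velocity sets and for all Kadec–Klee velocity sets in superreflexive spaces. We also construct a closed subset of a separable, reflexive, locally uniformly convex space for which the set of points without nearest points is not even σ-upper porous. Thus "meager" cannot be replaced by "σ-porous" in the Lau–Konyagin theorem.

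**Key words:** Variational analysis, Minimal time functions, Limiting subgradients, Best approximation, Well-posedness, Porosity, Banach spaces

**Mathematical Subject Classification (2020):** 49J52, 49K40, 41A65, 46B20

## 1 Introduction

Our *standing assumptions* are that $X$ is a real Banach space and that the *velocity set* $F\subset X$ is closed, bounded, and convex with $0\in\operatorname{int}F$. A *target* is a nonempty closed set $\Omega\subset X$. With $p_F$ denoting the Minkowski function of $F$, the *minimal time function* and the *generalized projection* are

$$\tau_F(x;\Omega):=\inf_{w\in\Omega}p_F(w-x),\qquad M_F(x;\Omega):=\{w\in\Omega\mid p_F(w-x)=\tau_F(x;\Omega)\}.\tag{1.1}$$

For the unit ball these are the distance function and the metric projection.

Mordukhovich and Nam [17, Theorem 5.3] estimated the limiting subdifferential at $\bar x\notin\Omega$ by

$$\partial\tau_F(\bar x;\Omega)\subset\bigcup_{w\in M_F(\bar x;\Omega)}N(w;\Omega)\cap\big(-\partial p_F(w-\bar x)\big);\tag{1.2}$$

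see [10, 18] for later developments. They assumed a well-posedness condition involving projections of points near $\bar x$. Some assumption is needed, since in infinite dimensions the union in (1.2) may be empty. We ask how small the set of points where (1.2) fails must be when nothing is assumed about the target.

In terms of Baire category, the underlying existence problem is settled. By the theorems of Lau [13] and Konyagin [11], the points without nearest points form a meager set for every target if and only if the space is reflexive and its norm has the Kadec–Klee property; see also [2], and [4, 14] for Minkowski functions. Exceptional sets need not be small in the sense of measure, even in Hilbert space [8].

The standard quantitative substitute for meagerness is *σ-porosity*. De Blasi, Myjak, and Papini [5] proved that the ill-posed points are σ-porous in uniformly convex spaces. Revalski and Zhivkov [20] obtained the corresponding compactness result in compactly uniformly rotund spaces, which are those with property $(\beta)$ of Rolewicz [7]. Surveys are given in [3, 21]. To our knowledge, it has not been determined where σ-porosity ends between these uniform hypotheses and those of Lau, or whether it can fail under Lau's hypotheses at all.

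We answer both questions.

* Theorem 5.2 shows that the points without projections are σ-porous for every target *if and only if* $F$ has the geometric property (S) of Definition 2.2. This property also characterizes compactness of minimizing sequences, and (1.2) with a nonempty left-hand side, outside σ-porous sets. Neither separability nor symmetry is assumed.
* Theorem 5.4 verifies (S) for compactly fully 2-convex sets $F$. It also verifies (S) for Kadec–Klee sets in reflexive spaces admitting an asymptotically uniformly smooth norm. Neither class requires a modulus of convexity for $F$.
* Theorem 6.4 gives a separable, reflexive, locally uniformly convex space in which the exceptional set is not σ-porous, even in the weaker sense of upper porosity.

The criterion concerns porosity as defined in [5]. For upper porosity we obtain sufficiency and the counterexample, but we do not claim a characterization.

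Section 2 collects definitions. Sections 3 and 4 prove sufficiency and necessity of (S). Section 5 contains the characterization and its applications, and Section 6 contains the counterexample.

We write $B(x,r)$ for closed balls, $f(x)$ for the value of $f\in X^*$ at $x$, and $\rightharpoonup$ for weak convergence.

## 2 Basic Definitions and Preliminaries

We use the subdifferential constructions of [16]. For a Lipschitz function $\varphi$, the set $\widehat\partial_\varepsilon\varphi(x)$ consists of those $x^*$ for which

$$\liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)-x^*(h)}{\|h\|}\ge-\varepsilon .$$

The *limiting subdifferential* $\partial\varphi(\bar x)$ consists of the weak\* limits of sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(x_k)$ with $x_k\to\bar x$ and $\varepsilon_k\downarrow0$. The same constructions for the indicator function of $\Omega$, at points of $\Omega$, give $\widehat N_\varepsilon(\cdot;\Omega)$ and $N(\cdot;\Omega)$.

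A set $P$ is *porous* if there are $c\in(0,1]$ and $r_0>0$ such that each ball $B(x,r)$ with $x\in P$ and $0<r\le r_0$ contains a ball of radius $cr$ disjoint from $P$. It is *upper porous* if

$$\limsup_{z\to x}\frac{\operatorname{dist}(z,P)}{\|z-x\|}>0\quad\text{for all }x\in P.$$

The prefix σ denotes countable unions. Every σ-porous set is σ-upper porous, and hence meager.

These classes and the limiting constructions are invariant under equivalent renorming. Abbreviating $p:=p_F$ and $\tau:=\tau_F(\cdot;\Omega)$, we therefore assume in the proofs of Sections 2–5 that $\|x\|=\max\{p(x),p(-x)\}$. Fix $K\ge1$ with $F\subset B(0,K)$. The polar $F^\circ=\{f\in X^*\mid f\le p\}$ lies in the dual unit ball, and

$$\tau(x)-\tau(y)\le p(y-x)\le\|y-x\|.\tag{2.1}$$

For $x\notin\Omega$ and $w\in\Omega$, the *direction* $u:=(w-x)/p(w-x)\in F$ satisfies

$$\tau(x+tu)\le p(w-x)-t,\qquad 0\le t\le\tau(x).\tag{2.2}$$

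Put $M_\gamma(x):=\{w\in\Omega\mid p(w-x)\le\tau(x)+\gamma\}$. Then

$$M_{\gamma/2}(y)\subset M_\gamma(x)\quad\text{if }\|x-y\|\le\gamma/4.\tag{2.3}$$

A sequence $(w_n)\subset\Omega$ is *minimizing* for $x$ if $p(w_n-x)\to\tau(x)$. Let $E(\Omega)$ be the set of points having a minimizing sequence with no convergent subsequence. Let $E_0(\Omega)$ be the set of points with $M_F(x;\Omega)=\emptyset$. Clearly $E_0(\Omega)\subset E(\Omega)\subset X\setminus\Omega$.

Call a nonempty closed set $C$ *thick* if, for every open $G$ meeting $C$ and every $c>0$, there is a ball $B(x,r)\subset G$ on which $\operatorname{dist}(\cdot,C)\le cr$. The next fact is of a standard type; cf. [21].

**Lemma 2.1 (closed sets that are not σ-porous).** *A closed set $A$ fails to be σ-porous if and only if it contains a thick set.*

**Proof.** Suppose that a thick set $C$ is σ-porous. By Baire's theorem, $C\cap G\subset\overline P$ for some open $G$ meeting $C$ and some porous $P$, with constants $c,r_0$. We may assume $\operatorname{diam}G\le r_0$. Choose $B(x,r)\subset G$ on which $\operatorname{dist}(\cdot,C)\le cr/4$. There is $x'\in P$ with $\|x'-x\|<r/2$, and $B(x',r/2)$ contains a ball of radius $cr/2$ missing $P$. The interior of that ball meets $C\cap G\subset\overline P$, a contradiction.

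Conversely, let $A$ not be σ-porous. Well-order the open sets $G_\alpha$ for which $A\cap G_\alpha$ is σ-porous. Write $A\cap G_\alpha=\bigcup_iP_{\alpha,i}$, where $P_{\alpha,i}$, possibly empty, is porous with $c=r_0=1/i$. Put

$$G_{\alpha,n}:=\{x\mid B(x,1/n)\subset G_\alpha\}\setminus\bigcup_{\beta<\alpha}G_\beta .$$

For fixed $n$, points in different sets $G_{\alpha,n}$ are more than $1/n$ apart. Thus each set $\bigcup_\alpha(P_{\alpha,i}\cap G_{\alpha,n})$ is porous, and $A\cap\bigcup_\alpha G_\alpha$ is σ-porous.

It follows that $C:=A\setminus\bigcup_\alpha G_\alpha$ is closed and nonempty, and that none of its nonempty relatively open subsets is porous. Hence, for $c\in(0,1)$, each open set meeting $C$ contains a ball $B(x,r)$ all of whose subballs of radius $cr$ meet $C$. On this ball $\operatorname{dist}(\cdot,C)\le2cr$, so $C$ is thick. △

A sequence is *$\varepsilon$-separated* if its terms are pairwise at least $\varepsilon$ apart, and *separated* if this holds for some $\varepsilon>0$. For a closed subspace $Y$, let $\mathcal S(Y)$ be the family of separated sequences in $F\cap Y$.

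**Definition 2.2 (slow families and property (S)).** *For a nonempty family $\mathcal T\subset\mathcal S(X)$ put*

$$V_0(z):=p(z),\qquad V_k(z):=\sup_{s\in\mathcal T}\liminf_{n\to\infty}V_{k-1}(z+s_n).\tag{2.4}$$

*The family is* SLOW *if $V_k(0)<k$ for some $k$. The empty family is also slow, and a countable union of slow families is* σ-SLOW. *The set $F$ has* PROPERTY (S) *if $\mathcal S(Y)$ is σ-slow for every closed separable subspace $Y\subset X$.*

We always have $V_k(0)\le k$. In control terms, an opponent repeatedly offers a sequence from $\mathcal T$, and we move for one unit of time with a late term of it. Slowness means that in $k$ moves we can force an endpoint that could have been reached in time uniformly less than $k$.

Call a family *large* if it is not σ-slow. Passing to a subsequence cannot decrease a lower limit, so induction in (2.4) gives the following rule:

$$\text{if each member of }\mathcal T\text{ has a subsequence in a given }\sigma\text{-slow family, then }\mathcal T\text{ is }\sigma\text{-slow.}\tag{2.5}$$

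The set $F$ is *Kadec–Klee* if $u_n\rightharpoonup u$ and $p(u_n)\to p(u)$ imply $u_n\to u$. Let $\mathcal W_\varepsilon$ consist of the $\varepsilon$-separated sequences in $F$ that converge weakly to a point of $(1-2\varepsilon)F$.

**Lemma 2.3 (reduction to weakly convergent sequences).** *If $X$ is reflexive, $F$ is Kadec–Klee, and $\mathcal S(X)$ is large, then $\mathcal W_\varepsilon$ is large for some $\varepsilon\in(0,1/2)$.*

**Proof.** Each member of $\mathcal S(X)$ has a subsequence $s_n\rightharpoonup v\in F$. If $p(v)=1$, weak lower semicontinuity gives $p(s_n)\to1$, and so $s_n\to v$, which is impossible. Thus the subsequence belongs to some $\mathcal W_{1/m}$ with $m\ge3$. Now apply (2.5). △

## 3 Porosity of Exceptional Sets via Slow Families

The minimal time function decreases at unit rate along almost optimal directions. If an exceptional set has no holes, we can follow such directions several times while staying near it. Slowness rules this out.

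**Lemma 3.1 (holes produced by slow families).** *Let $Y$ be a closed subspace, $\mathcal T\subset\mathcal S(Y)$ a slow family, and $\rho>0$. Let $P\subset Y$, and suppose that each $x\in P$ admits $s\in\mathcal T$ with*

$$\limsup_{n\to\infty}\tau(x+ts_n)\le\tau(x)-t\quad\text{for }0<t\le\rho.\tag{3.1}$$

*Then $P$ is porous in $Y$.*

**Proof.** Choose $k$ and $\delta\in(0,1)$ with $V_k(0)<k(1-4\delta)$. Fix $x_0\in P$ and $t\in(0,\rho]$. Suppose that $B(y,\delta t)$ meets $P$ for every $y\in Y\cap B(x_0,k(K+1)t)$.

Put $z_0:=0$. Given $i<k$, a vector $z_i$, and $x_i\in P\cap B(x_0,i(K+1)t)$, choose a term $u$ of the sequence associated with $x_i$ such that

$$\tau(x_i+tu)\le\tau(x_i)-t+\delta t,\qquad V_{k-i-1}(z_i+u)\le V_{k-i}(z_i)+\delta .$$

This is possible because the first inequality holds for all late terms and the second for infinitely many. Put $z_{i+1}:=z_i+u$ and pick $x_{i+1}\in P\cap B(x_i+tu,\delta t)$. After $k$ steps, (2.1) yields

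$$kt(1-2\delta)\le\tau(x_0)-\tau(x_k)\le tp(z_k)+k\delta t\le t\big(V_k(0)+2k\delta\big)<kt(1-2\delta).$$

This contradiction shows that the ball of $Y$ with center $x_0$ and radius $(k(K+1)+1)t$ contains a ball of radius $\delta t$ missing $P$. △

**Theorem 3.2 (sufficiency of property (S)).** *If $F$ has property* (S), *then $E(\Omega)$ is σ-porous for every target $\Omega$.*

**Proof.** Let $E_m$ consist of the points $x$ with $\tau(x)\ge1/m$ such that no set $M_\gamma(x)$, $\gamma>0$, is covered by finitely many balls of radius $1/m$. These sets are closed by (2.3), and $E(\Omega)=\bigcup_{m\ge1}E_m$. Every point of $E_m$ has a $1/m$-separated minimizing sequence. By Lemma 2.1 it suffices to exclude a thick set $C\subset E_m$.

Suppose that $C$ exists. There is a countable rational linear subspace $W$ meeting $C$ such that, with $D:=W\cap C$:

1. $W$ contains a $1/m$-separated minimizing sequence for each $x\in D$;
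2. $\operatorname{dist}(z,D)=\operatorname{dist}(z,C)$ for each $z\in W$;
3. for $x\in D$ and $n\in\mathbb N$, $W$ contains the center of a ball $B(z,r)\subset B(x,1/n)$ on which $\operatorname{dist}(\cdot,C)\le r/n$.

Indeed, each element calls for only countably many additions, so $W$ can be built as an increasing countable union.

Put $Y:=\overline W$. By conditions 2 and 3, $\overline D$ is thick in $Y$. Let $x\in\overline D$. By condition 1 and (2.3), every $M_\gamma(x)\cap Y$ contains an infinite $1/m$-separated set. Hence $x$ has a separated minimizing sequence in $Y$. A tail $s^x$ of the corresponding directions belongs to $\mathcal S(Y)$, and by (2.2) it satisfies (3.1) with $\rho=1/m$.

Write $\mathcal S(Y)=\bigcup_i\mathcal T_i$ with each $\mathcal T_i$ slow. By Lemma 3.1 the sets $\{x\in\overline D\mid s^x\in\mathcal T_i\}$ are porous in $Y$. They cover $\overline D$, contrary to Lemma 2.1. △

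## 4 Targets with Nonporous Exceptional Sets

We turn to necessity. The first lemma is Konyagin's obstruction [11] (see also [2]), written for Minkowski functions.

**Lemma 4.1 (open sets without projections).** *If $X$ is not reflexive or $F$ is not Kadec–Klee, then $E_0(\Omega)$ has interior points for some target $\Omega$.*

**Proof.** In either case there are $f\in F^\circ$ and a separated sequence $(u_n)\subset F$ with $f(u_n)\to1$. In the first case, James' theorem gives a functional not attaining its supremum on $F$, and we take a subsequence of a maximizing sequence. In the second, we normalize a sequence violating the Kadec–Klee property, pass to a separated subsequence, and let $f$ support $F$ at the weak limit.

Let $(u_n)$ be $4\varepsilon$-separated with $\varepsilon\le1$. The set

$$\Omega:=\bigcup_n\{w\in B(u_n,\varepsilon)\mid f(w)\ge1+1/n\}$$

is closed. If $\|x\|<\varepsilon/(1+K)$ and $t_n:=(1+1/n-f(x))/f(u_n)$, then $x+t_nu_n\in\Omega$ for large $n$. Thus $\tau(x)\le1-f(x)<f(w-x)\le p(w-x)$ for every $w\in\Omega$. △

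In the remaining case we pass from velocities to supporting functionals by a derivation in the spirit of the Szlenk index. Call a family *hereditary* if it is closed under taking subsequences.

**Lemma 4.2 (functionals associated with large families).** *Let $X$ be separable and reflexive, let $\mathcal T$ be large and hereditary, and let $\eta>0$. There are nonempty sets $A_k\subset F^\circ$ for $k\ge0$, and large hereditary families $\mathcal T(k,f)\subset\mathcal T$ for $k\ge1$ and $f\in A_k$, such that each $s\in\mathcal T(k,f)$ admits functionals $g_n\in A_{k-1}$ with*

$$g_n(s_n)\ge1-\eta\ \text{ for all }n,\qquad g_n\rightharpoonup g,\qquad\|g-f\|<\eta.\tag{4.1}$$

**Proof.** Put $A_0:=F^\circ$. Given $A_{k-1}$ and any $f\in F^\circ$, let $\mathcal T(k,f)$ consist of all $s\in\mathcal T$ admitting such functionals. This family is hereditary. Put

$$A_k:=\{f\in F^\circ\mid\mathcal T(k,f)\text{ is large}\}.$$

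It remains to show that $A_k\ne\emptyset$.

Since $X^*$ is separable, $F^\circ\setminus A_k$ has a countable dense subset $D_k$. The family

$$\mathcal T':=\mathcal T\setminus\bigcup_{k\ge1}\bigcup_{f\in D_k}\mathcal T(k,f)$$

is large, so its functions (2.4) satisfy $V_k(0)=k$ for all $k$. We claim that

$$p(z)-\eta\le b<V_k(z)-k\quad\Longrightarrow\quad f(z)\ge b\ \text{ for some }f\in A_k .$$

The choice $z=0$, $b=-\eta$ then proves the lemma.

For $k=0$ the claim follows from the Hahn–Banach theorem. For $k\ge1$, choose $s\in\mathcal T'$ with $V_{k-1}(z+s_n)>b+k$ for large $n$. Since $p(z+s_n)-\eta\le b+1$, the induction hypothesis gives $g_n\in A_{k-1}$ with $g_n(z+s_n)\ge b+1$. Consequently,

$$g_n(z)\ge b,\qquad g_n(s_n)\ge b+1-p(z)\ge1-\eta .$$

A subsequence of $(g_n)$ converges weakly to some $f\in F^\circ$ with $f(z)\ge b$.

If $f\notin A_k$, then $f$ is within distance less than $\eta$ of some $f'\in D_k$, and a subsequence of $s$ belongs to $\mathcal T(k,f')$. To exclude this, we remove from $\mathcal T'$ at the outset all sequences having a subsequence in one of the deleted families. By (2.5) the family $\mathcal T'$ remains large, so the argument above applies to it and gives $f\in A_k$. △

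The next proposition contains the main construction. We place a tree of increasingly fine nets in $X$ and attach target points to them. Lists of affine functions ensure that a target point attached to one branch is strictly suboptimal for the others.

**Proposition 4.3 (thick sets without projections).** *Let $X$ be separable and reflexive, let $F$ be Kadec–Klee, and let $\mathcal S(X)$ be large. Then $E_0(\Omega)$ contains a thick set for some countable target $\Omega$.*

**Proof.** Take $\varepsilon$ from Lemma 2.3 and a dense sequence $(z_j)$ in $B(0,1)$. For $d\ge0$ define

$$r_0:=\frac{\varepsilon}{200K},\quad\sigma_d:=\frac{r_d}{K(d+1)},\quad\beta_d:=\frac{\varepsilon\sigma_d}4,\quad\eta_d:=\frac{\beta_d}8,\quad r_{d+1}:=\frac{\beta_d}{24},$$

and choose integers $N_d\ge2+2r_d/\beta_d$.

*Step 1: construction.* A *node* is a finite sequence of positive integers, and the children of a node $\mu$ are the nodes $\mu j$. We process all nodes in one sequence, each after its parent. A node $\mu$ receives a point $x_\mu$, a number $a_\mu$, and a large hereditary family $\mathcal T_\mu$. For the root these are $0$, $0$, and $\mathcal W_\varepsilon$.

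Once a node $\mu$ of length $d$ has been processed, apply Lemma 4.2 to $\mathcal T_\mu$ and $\eta_d$, obtaining $A_k^\mu$ and $\mathcal T_\mu(k,f)$. A *label* at $\mu$ is a pair $\ell=(k,f)$ with *rank* $k\le N_d$ and *slope* $f\in A_k^\mu$. We also regard it as the affine function

$$\ell(y):=f(y)-\beta_d(N_d-k).$$

Start a list $L_\mu$ with one label of rank $N_d$. Entries will be added but never removed, and the list is finite at each stage. Each child $\mu j$ will have its own entry $\ell_{\mu j}\in L_\mu$ of positive rank, with $\mathcal T_{\mu j}=\mathcal T_\mu(\ell_{\mu j})$. It will also have an *offset* $y_{\mu j}$ of norm at most $2r_d\le1$.

To process $\nu=\mu j$, choose an entry $\ell^0_\mu=(k,f)$ of the current list $L_\mu$ that is maximal at $r_dz_j$. Comparison with the initial entry gives $\beta_d(N_d-k)\le2r_d$, so $k\ge2$. Pick $s\in\mathcal T_\mu(\ell^0_\mu)$.

For each proper ancestor $\lambda$ of $\mu$ put $\ell^0_\lambda:=\ell_{\lambda i}$, where $\lambda i$ is the child of $\lambda$ leading to $\mu$. The families decrease along branches. Hence $s\in\mathcal T_\lambda(\ell^0_\lambda)$ for *every* proper ancestor $\lambda$ of $\nu$.

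For each such $\lambda$, take functionals $g_n$ as in (4.1). Choose one large index $n$ for all $\lambda$, and put $u_\nu:=s_n$. Let $\ell_{\lambda,\nu}$ be the label at $\lambda$ with slope $g_n$ and rank one less than that of $\ell^0_\lambda$. By (4.1) and $s\in\mathcal W_\varepsilon$, we can meet the following finitely many requirements.

**(a)** If $\lambda$ has length $e$, then

$$|\ell_{\lambda,\nu}(y)-\ell^0_\lambda(y)+\beta_e|\le\eta_e$$

for the offsets $y$ of all children of $\lambda$ already processed. For $\lambda=\mu$ this also holds at $y=r_dz_j$.

**(b)** Every slope $g$ in the current list $L_\mu$ satisfies $g(u_\nu)\le1-\varepsilon$.

**(c)** The vector $u_\nu$ is at least $\varepsilon/3$ away from all vectors $u_{\nu'}$ chosen earlier.

Append $\ell_{\lambda,\nu}$ to $L_\lambda$ for each proper ancestor $\lambda$ of $\nu$, and put

$$\ell_\nu:=\ell_{\mu,\nu},\quad y_\nu:=r_dz_j+\sigma_du_\nu,\quad x_\nu:=x_\mu+y_\nu,\quad a_\nu:=a_\mu+\ell_\nu(y_\nu),\quad\mathcal T_\nu:=\mathcal T_\mu(\ell_\nu).$$

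*Step 2: each child's own entry is strictly maximal at its offset.* Keep the notation above. If $\ell$ was in $L_\mu$ before $\nu$ was processed, then maximality of $\ell^0_\mu$, (a), (b), and (4.1) give

$$\ell(y_\nu)\le\ell^0_\mu(r_dz_j)+\sigma_d(1-\varepsilon),\qquad \ell_\nu(y_\nu)\ge\ell^0_\mu(r_dz_j)-\beta_d-\eta_d+\sigma_d(1-\eta_d).$$

Since $\varepsilon\sigma_d=4\beta_d$, we obtain

$$\ell(y_\nu)\le\ell_\nu(y_\nu)-2\beta_d\quad\text{for all entries }\ell\text{ preceding }\ell_\nu.\tag{4.2}$$

By (a), each later entry is smaller at $y_\nu$ than some preceding entry by at least $\beta_d-\eta_d$. Induction along the list therefore gives

$$\ell(y_\nu)\le\ell_\nu(y_\nu)-\beta_d+\eta_d\quad\text{for all entries }\ell\text{ other than }\ell_\nu.\tag{4.3}$$

*Step 3: comparison of siblings.* Let $\lambda$ have length $e$, let $\lambda i$ be a proper ancestor of a node $\nu$, and let $i'\ne i$. For $\ell:=\ell_{\lambda,\nu}$, condition (a) gives

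$$\ell(y_{\lambda i})\ge\ell_{\lambda i}(y_{\lambda i})-\beta_e-\eta_e .$$

We also have

$$\ell(y_{\lambda i'})\le\ell_{\lambda i'}(y_{\lambda i'})-2\beta_e+2\eta_e .$$

If $\lambda i'$ was processed after $\nu$, this follows from (4.2). Otherwise it follows from (a), together with (4.3) applied to the entry $\ell_{\lambda i}$ at $y_{\lambda i'}$.

The slope of $\ell$ belongs to $F^\circ$ and is at least $1-\eta_e$ at $u_\nu$. Since $\beta_e-4\eta_e=\beta_e/2$, we conclude that

$$p(x_{\lambda i}+u_\nu-x_{\lambda i'})\ge1+a_{\lambda i}-a_{\lambda i'}+\beta_e/2.\tag{4.4}$$

*Step 4: the target.* For $\nu=\mu j$ with $\mu$ of length $d$ we have $|\ell_\nu(y_\nu)|\le2r_d$, where the lower bound comes from (4.2) for the initial entry. Thus $x_\mu$ and $a_\mu$ converge along every infinite branch $b$ to limits $x_b$ and $a_b$. The points and numbers attached to descendants of $\mu$, or to branches through $\mu$, are within $3r_d$ of $x_\mu$ and $a_\mu$, respectively. Define

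$$t_\nu:=\tfrac12-a_\mu+8r_d\in(0,1),\qquad w_\nu:=x_\mu+t_\nu u_\nu,$$

and let $\Omega$ be the set of all $w_\nu$. We have $\|w_\nu-u_\nu/2\|\le14Kr_0=0.07\varepsilon$. By (c), these points form a separated set, so $\Omega$ is closed.

We claim that, for every branch $b$,

$$p(w_\nu-x_b)\ge\tfrac12-a_b+r_d.\tag{4.5}$$

If $b$ passes through $\mu$, then $p(u_\nu)\ge1-\eta_d$ gives $p(w_\nu-x_b)\ge t_\nu-\eta_d-3r_d$, which implies (4.5). Otherwise $b$ passes through some $\lambda i'$, while $\mu$ equals or descends from $\lambda i$ with $i\ne i'$. If $\lambda$ has length $e$, then (4.4) gives

$$\begin{aligned}p(w_\nu-x_b)&\ge p(x_\mu+u_\nu-x_b)-(1-t_\nu)\\&\ge t_\nu+a_\mu-a_b+\beta_e/2-12r_{e+1}=\tfrac12-a_b+8r_d .\end{aligned}$$

This proves the claim.

Along $b$ we have $p(w_\nu-x_b)\le t_\nu+3r_d\to\frac12-a_b$. Hence $\tau(x_b)=\frac12-a_b$. Let $C$ be the closure of the set of all $x_b$. By (4.5) and continuity, $p(w_\nu-x)\ge\tau(x)+r_d$ for all $x\in C$. Therefore $C\subset E_0(\Omega)$.

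Finally, density of $(z_j)$ shows that

$$\operatorname{dist}(\cdot,C)\le K\sigma_d+3r_{d+1}\le\frac{2r_d}{d+1}\quad\text{on }B(x_\mu,r_d).$$

Along a branch $b$ these balls shrink to $x_b$. Thus $C$ is thick. △

**Theorem 4.4 (necessity of property (S)).** *If $F$ fails property* (S), *then $E_0(\Omega)$ is not σ-porous for some target $\Omega$.*

**Proof.** By Lemma 4.1 we may assume that $X$ is reflexive and $F$ is Kadec–Klee. Let $Y_0$ be a separable subspace with $\mathcal S(Y_0)$ large. We use a version of the separable projections of Lindenstrauss [15].

By alternating countable enlargements, choose countable rational subspaces $A\subset X$ and $D\subset X^*$ with $Y_0\subset\overline A$ and the following properties. Each $a\in A$ satisfies $f(a)=p(a)$ for some $f\in D\cap F^\circ$. Each $f\in D$ attains its norm at a unit vector of $A$.

Put $Y:=\overline A$ and $Z:=\bigcap_{f\in D}\ker f$. Then $p(y)\le p(y+z)$ for $y\in Y$ and $z\in Z$, so $Y\oplus Z$ is closed. A functional vanishing on $Z$ belongs to $\overline D$ by reflexivity, and hence has the same norm as its restriction to $Y$. Thus $X=Y\oplus Z$, and the projection $\Pi$ onto $Y$ satisfies $p\circ\Pi\le p$.

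Proposition 4.3, applied to $Y$ and $F\cap Y$, gives a target $\Omega'\subset Y$ and a set $C$, thick in $Y$, whose points have no projections on $\Omega'$. Let $\Omega:=\Omega'+Z$. Then $\tau_F(x;\Omega)=\tau_F(\Pi x;\Omega')$, and $\Pi$ maps $M_F(x;\Omega)$ into $M_F(\Pi x;\Omega')$. Therefore $C+Z\subset E_0(\Omega)$.

The closed set $C+Z$ is thick because $\|\Pi\|\le1$ and $\operatorname{dist}(x,C+Z)\le\operatorname{dist}(\Pi x,C)$. Lemma 2.1 finishes the proof. △

## 5 Limiting Subgradients and Well-Posedness outside σ-Porous Sets

We first record that compactness at $\bar x$ alone suffices for (1.2). The proof adapts those of [17, Theorems 3.5 and 5.2]; see [10] for related estimates.

**Proposition 5.1 (limiting subgradients at points of compactness).** *Estimate* (1.2) *holds at every $\bar x\notin\Omega\cup E(\Omega)$.*

**Proof.** Let $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$ converge weak\* to $x^*$, where $x_k\to\bar x$ and $0<\varepsilon_k\to0$. Choose $\delta_k\in(0,1/k)$ such that

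$$x_k^*(h)\le\tau(x_k+h)-\tau(x_k)+2\varepsilon_k\|h\|\quad\text{for }\|h\|\le\delta_k.\tag{5.1}$$

Pick $w_k\in M_{\delta_k^2}(x_k)$. This sequence is minimizing for $\bar x$, so we may assume $w_k\to\bar w\in M_F(\bar x;\Omega)$.

Taking $h=w-w_k$ in (5.1) shows that the function

$$w\mapsto2\varepsilon_k\|w-w_k\|-x_k^*(w-w_k)$$

is at least $-\delta_k^2$ on $\Omega\cap B(w_k,\delta_k)$. It vanishes at $w_k$. Ekeland's variational principle therefore gives $w_k'\in\Omega\cap B(w_k,\delta_k/2)$ with $x_k^*\in\widehat N_{2\varepsilon_k+2\delta_k}(w_k';\Omega)$. Hence $x^*\in N(\bar w;\Omega)$.

Let $u_k$ be the direction from $x_k$ to $w_k$. Use (5.1) with $h=-\delta_kv/K$ for $v\in F$, and then with $h=\delta_ku_k/K$. By (2.1) and (2.2), for large $k$,

$$-x_k^*(v)\le1+2K\varepsilon_k,\qquad-x_k^*(u_k)\ge1-K\delta_k-2K\varepsilon_k .$$

In the limit, $-x^*\in F^\circ$ and $-x^*(\bar w-\bar x)=p(\bar w-\bar x)$. This means that $-x^*\in\partial p(\bar w-\bar x)$. △

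We can now state the main result.

**Theorem 5.2 (characterization of σ-porous exceptional sets).** *Under the standing assumptions, the following are equivalent.*

(i) *$F$ has property* (S).

(ii) *For every target, all minimizing sequences have convergent subsequences at every point outside a σ-porous set.*

(iii) *For every target, $M_F(x;\Omega)\ne\emptyset$ outside a σ-porous set.*

(iv) *For every target, $\partial\tau_F(\bar x;\Omega)$ is nonempty and satisfies* (1.2) *at all $\bar x\notin\Omega$ outside a σ-porous set.*

*These conditions imply that $X$ is reflexive and $F$ is Kadec–Klee.*

**Proof.** Theorem 3.2 gives (i)⇒(ii), the implication (ii)⇒(iii) is immediate, and Theorem 4.4 gives (iii)⇒(i). The last assertion follows from Lemma 4.1. Lipschitz functions on reflexive spaces have nonempty limiting subdifferentials [16, Corollary 2.25], so Proposition 5.1 gives (ii)⇒(iv). Finally, (iv) forces the union in (1.2) to be nonempty, which gives (iii). △

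The theorem of [5] also asserts uniqueness. Its exact range is as follows.

**Corollary 5.3 (unique solvability).** *The following are equivalent.*

(i) *For every target and every $x$ outside a σ-porous set, all minimizing sequences converge to a unique projection.*

(ii) *$F$ is strictly convex and has property* (S).

**Proof.** If the boundary of $F$ contains a segment, take $f\in F^\circ$ equal to $1$ on it. Every point outside the target $\{f\ge1\}$ then has several projections. Together with Theorem 5.2, this proves (i)⇒(ii).

Assume (ii). By Lemma 2.1 it suffices to exclude, for each $m$, a thick subset $C$ of the closed set

$$\{x\mid\tau(x)\ge1/m,\ \operatorname{diam}M_\gamma(x)\ge1/m\text{ for all }\gamma>0\}.$$

By Theorem 3.2 such a set $C$ contains a point $\bar x\notin E(\Omega)$. Take balls $B(z_n,r_n)\subset B(\bar x,1/n)$ on which $\operatorname{dist}(\cdot,C)\le r_n/n$, and put $t_n:=r_n/(2K)$.

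For large $n$, choose $x_n\in C\cap B(z_n,2r_n/n)$ and $w_n\in M_{t_n/n}(x_n)$, with direction $u_n$. Next choose $x_n'\in C\cap B(x_n+t_nu_n,2r_n/n)$ and $w_n'\in M_{t_n/n}(x_n')$, with direction $u_n'$, such that $\|w_n'-w_n\|\ge1/(3m)$. By (2.1) and (2.2),

$$2t_n-o(t_n)\le\tau(x_n)-\tau(x_n'+t_nu_n')\le t_np(u_n+u_n')+o(t_n).$$

Both $(w_n)$ and $(w_n')$ are minimizing for $\bar x$. Along a subsequence they converge to distinct projections, whose directions $u\ne u'$ satisfy $p(u+u')=2$. This contradicts strict convexity. △

It remains to show that (S) can be verified. Property $(\beta)$ of a unit ball says that for each $\varepsilon>0$ there is $\delta>0$ with $\inf_n\|x+s_n\|\le2-\delta$ for all $x$ and all $\varepsilon$-separated sequences $s$ in the ball [6, 12]. Applying this to tails, we see that the $\varepsilon$-separated sequences form a slow family with $k=2$. This covers the settings of [5, 20]. Definition 2.2 may be viewed as a countably decomposed relative of Kutzarova's multistep properties [12].

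Following the terminology of [9], call $F$ *compactly fully 2-convex* if each sequence $(u_n)\subset F$ with $p(u_m+u_n)\to2$ as $m,n\to\infty$, $m\ne n$, has a convergent subsequence.

For *asymptotically uniformly smooth* norms $|\cdot|$ (see [6]) we need only the following consequence of the definition. For each $\theta>0$ there is $t_0>0$ such that

$$\limsup_n|h+h_n|\le|h|+\theta\sup_n|h_n|\quad\text{whenever }h_n\rightharpoonup0\text{ and }\sup_n|h_n|\le t_0|h|.\tag{5.2}$$

**Theorem 5.4 (sufficient conditions for property (S)).** *Property* (S) *holds in each of the following cases.*

(i) *$F$ is compactly fully 2-convex.*

(ii) *$F$ is Kadec–Klee, and $X$ is reflexive and admits an equivalent asymptotically uniformly smooth norm. This includes all Kadec–Klee velocity sets in superreflexive spaces.*

**Proof.** (i) Let $Y$ be separable and let $\mathcal T\subset\mathcal S(Y)$ be large. Put

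$$\mathcal T[y,\eta]:=\{s'\in\mathcal T\mid\liminf_mp(y+s'_m)>2-\eta\}.$$

We claim that for each $\eta>0$ there is $s\in\mathcal T$ such that $\mathcal T[s_n,\eta]$ is large for all sufficiently large $n$.

Let $D$ be countable and dense in $Y$. Remove from $\mathcal T$ those families $\mathcal T[y,\eta/2]$, $y\in D$, that are σ-slow. The remainder has $V_2(0)=2$. Thus it contains a sequence $s$ such that, for all large $n$, some remaining sequence belongs to $\mathcal T[s_n,\eta/4]$. If $y\in D$ and $\|y-s_n\|<\eta/4$, then $\mathcal T[y,\eta/2]$ contains that sequence and so is large. It is contained in $\mathcal T[s_n,\eta]$, which proves the claim.

If (S) fails, the family $\mathcal T_0$ of $\varepsilon$-separated sequences in $F\cap Y$ is large for some separable $Y$ and some $\varepsilon$. Using the claim repeatedly, choose a late term $u_i$ of a member of $\mathcal T_{i-1}$ such that $\mathcal T_i:=\mathcal T_{i-1}[u_i,1/i]$ is large and

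$$p(u_j+u_i)>2-1/j,\qquad\|u_i-u_j\|\ge\varepsilon/3\qquad\text{for }j<i .$$

This contradicts the assumption on $F$.

(ii) By Lemma 2.3 it suffices to show that each $\mathcal W_\varepsilon$ is slow. Scale the norm in (5.2) so that $p\le|\cdot|$, and let $L$ be the diameter of $F$ in this norm. For sufficiently large $R$, the function $\psi(h):=\max\{|h|,R+L\}$ satisfies

$$\limsup_n\psi(h+h_n)\le\psi(h)+\varepsilon\quad\text{whenever }h_n\rightharpoonup0\text{ and }|h_n|\le L .$$

This follows from (5.2) if $|h|\ge R$, and from the triangle inequality otherwise.

Each $s\in\mathcal W_\varepsilon$ has the form $s_n=v'+h_n$ with such $h_n$ and with $p(v')\le1-2\varepsilon$. Induction in (2.4) gives

$$V_k(v+h)\le p(v)+\psi(h)+k(1-\varepsilon)\quad\text{for all }v,h\in X .$$

Hence $V_k(0)\le R+L+k(1-\varepsilon)<k$ for large $k$. Superreflexive spaces are covered because they admit uniformly smooth norms. △

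Odell and Schlumprecht [19] proved that every separable reflexive space has an equivalent strictly convex norm in which each bounded sequence with $\lim_m\lim_n\|x_m+x_n\|=2\lim_n\|x_n\|$ converges. Passing to subsequences shows that its unit ball is compactly fully 2-convex. Thus *every separable reflexive space has an equivalent norm for which the full conclusion of the De Blasi–Myjak–Papini theorem holds.*

## 6 A Locally Uniformly Convex Counterexample

A finite nonempty set $A\subset\mathbb N$ is *admissible* if $\operatorname{card}A\le\min A$. Baernstein's space $\mathcal B$ is the completion of the finitely supported sequences under

$$\|y\|_{\mathcal B}:=\sup\Big(\sum_j\Big(\sum_{i\in A_j}|y_i|\Big)^2\Big)^{1/2},$$

where the supremum is over finite systems of successive admissible sets. It is reflexive [1]. The unit vectors $e_n$ form a normalized 1-unconditional basis, and $\|y\|_{\mathcal B}\ge\|y\|_2$. The basis projections $P_m$ satisfy

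$$\|y\|_{\mathcal B}^2\ge\|P_my\|_{\mathcal B}^2+\|y-P_my\|_{\mathcal B}^2.\tag{6.1}$$

Let $X:=\mathcal B\times\mathbb R$, and identify $e_n$ with $(e_n,0)$. For $x=(y,\xi)$ define two equivalent norms by

$$|x|:=\|y\|_{\mathcal B}+|\xi|,\qquad\|x\|^2:=|x|^2+\xi^2+\sum_i2^{-i}y_i^2.$$

The norm $\|\cdot\|$ is locally uniformly convex. Indeed, if $2\|x\|^2+2\|x^n\|^2-\|x+x^n\|^2\to0$, then $x^n\to x$ coordinatewise and $\|y^n\|_{\mathcal B}\to\|y\|_{\mathcal B}$, so $x^n\to x$ by (6.1). Note also that $\|\cdot\|\ge|\cdot|$ and $\|e_n\|\to1$.

Until Theorem 6.4 we use $|\cdot|$ and work in its open unit ball $U$.

**Scales.** Let $d_j:=1/j!$. Choose integers $12=j_1<j_2<\cdots$ such that the blocks $I_k:=\{j_k,\dots,j_{k+1}-1\}$ satisfy $\prod_{j\in I_k}\frac{j-1}{j+1}\le2^{-k}$. Put

$$C_k:=\{s\in\mathbb R\mid\operatorname{dist}(s,d_j\mathbb Z)\ge d_{j+1}\text{ for all }j\in I_k\},\qquad\Phi_k(s):=\int_0^s\mathbf 1_{C_k}.$$

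The set $C_k$ is 1-periodic, and its measure in $[0,1]$ is the above product. Thus $|\Phi_k|\le2^{1-k}$ on $[-2,2]$. Put $\rho_0:=1$. For $k\ge1$ put $\rho_k:=d_{j_{k+1}}$, $\eta_k:=\rho_k^2$, and $N_k:=\eta_k^{-2}+2$.

**Functions.** On $U$ define

$$q_k(y,\xi):=\sum_{i\text{ even},\ i\ge N_k}(y_i-\eta_k)^++(-1)^k\xi .$$

The set $A_k(x)$ of indices contributing a nonzero term has at most $N_k-2$ elements, all at least $N_k$. Consequently,

$$q_k(x)-q_k(x')\le\sum_{i\in A_k(x)}|y_i-y_i'|+|\xi-\xi'|\le|x-x'|.\tag{6.2}$$

Define recursively

$$a_1:=q_1,\qquad b_k:=q_{k+1}-a_k,\qquad a_{k+1}:=a_k+\Phi_k\circ b_k .$$

Write $\Delta$ for the increment between two fixed points. Since $\Phi_k$ is nondecreasing and 1-Lipschitz,

$$\Delta a_{k+1}\ \text{ lies between }\ \Delta a_k\ \text{ and }\ \Delta q_{k+1}.\tag{6.3}$$

Hence $a_k$ is 1-Lipschitz, $b_k$ is 2-Lipschitz, and both vanish at $0$. The $a_k$ converge to a 1-Lipschitz function $a$, with $|a-a_k|\le2^{2-k}$.

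For $j\in I_k$ let $D_j(x):=\operatorname{dist}(b_k(x),d_j\mathbb Z)$, a 2-Lipschitz function. If $D_j(x)\ge3d_{j+1}$ for all $j\in I_k$, then

$$a_{k+1}(x')-a_{k+1}(x)=q_{k+1}(x')-q_{k+1}(x)\quad\text{for }|x'-x|\le\rho_k,\tag{6.4}$$

because the interval between $b_k(x)$ and $b_k(x')$ lies in $C_k$. For $k=0$, (6.4) holds trivially.

**Sets.** For $j\ge j_1$ and $\kappa\ge3$ consider the open sets

$$O_j(\kappa):=\{x\in U\mid D_j(x)>\kappa d_{j+1},\ |y_{2j+1}|>\kappa y_{2j}^2\}.$$

Our exceptional set will be

$$H:=\{x\mid|x|<1/4,\ x\in O_j(3)\text{ for all }j\ge j_1\}.$$

Call $x\in H$ *deep* if, for each $\kappa$, it belongs to $O_j(\kappa)$ for all large $j$. For an open set $G$ and $J\ge j_1$ put

$$H(G,J,\kappa):=H\cap G\cap\bigcap_{j\ge J}O_j(\kappa).$$

**Lemma 6.1 (adjustment of the last coordinate).** *Let $\kappa\ge3$, $m\ge\max\{j_1,4\kappa\}$, and $|z|\le1/2$. Suppose that $D_j(z)\ge3d_{j+1}+4\kappa d_{m+1}$ for $j_1\le j<m$. Then a change of $\xi$ by at most $2\kappa d_{m+1}$ produces a point $z'$ with*

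$$D_j(z')>\kappa\frac{j+1}{m+1}\,d_{j+1}\quad\text{for all }j\ge m .$$

**Proof.** Put $\delta_j:=\kappa d_j/(m+1)\le d_j/4$, which is the right-hand side above. Then $\sum_{i>j}\delta_i\le\delta_j/j$. For $j=m,m+1,\dots$ in turn, we change $\xi$ by at most $\delta_j$ to obtain $D_j\ge2\delta_j$. Later changes reduce $D_j$ by at most $2\delta_j/j<\delta_j$, and the total change of $\xi$ is at most $2\delta_m=2\kappa d_{m+1}$.

To see that step $j\in I_k$ is possible, note that the current point satisfies $D_i\ge3d_{i+1}$ for all $j_1\le i<j$. By (6.4), $b_k$ is affine in $\xi$ with slope $\pm2$ for changes up to $\rho_{k-1}\ge\delta_j$. We can therefore move $b_k$ by up to $2\delta_j\le d_j/2$ in either direction, as required. △

Apply the lemma with $m=j_1$ and $\kappa=3$ to a small vector whose even coordinates vanish and whose odd coordinates do not. This shows that deep points exist.

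**Lemma 6.2 (approximation by deep points).** *Let $x\in H(G,J,\kappa)$, and suppose that $x\in O_j(\kappa')$ for all large $j$, where $\kappa'\ge10\kappa$. If $Z$ is the set of deep points of $H(G,J,\kappa)$, then*

$$\operatorname{dist}(z,Z)\le\frac{25\kappa}{\kappa'}|z-x|\quad\text{for all }z\text{ near }x .$$

**Proof.** Choose $J'\ge J$ with $x\in O_j(\kappa')$ for $j\ge J'$. By density, it suffices to consider finitely supported $z$ with $t:=|z-x|>0$ small. Membership in $G$, the bound $|\cdot|<1/4$, and the conditions with $j<J'$ hold near $x$ with a fixed margin. They will survive all changes below.

For $j\ge J'$, let $(s,v)$ and $(s',v')$ be the coordinates $(y_{2j},y_{2j+1})$ of $x$ and $z$. If $|v'|<\kappa s'^2$, then

$$\kappa's^2\le|v-v'|+\kappa s'^2,\qquad s'^2\le2s^2+2(s-s')^2,$$

and hence $s'^2\le4|v-v'|/\kappa'+4(s-s')^2$. Raise $|v'|$ to $\kappa s'^2$ for all such $j$. By unconditionality and $\|\cdot\|_2\le\|\cdot\|_{\mathcal B}\le\|\cdot\|_1$, this moves $z$ by at most $4\kappa t/\kappa'+4\kappa t^2$.

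Next increase the absolute values of all odd coordinates by very small summable amounts. We obtain $z_1$ with $|z_1-z|\le5\kappa t/\kappa'$, with $|y_{2j+1}|>\kappa y_{2j}^2$ for $j\ge J'$, and with $y_{2j}=0$ for large $j$.

Choose $m$ with $\kappa'd_{m+1}<10t\le\kappa'd_m$. Then $m\to\infty$ as $t\to0$. For $J'\le j<m$,

$$D_j(z_1)>\kappa'd_{j+1}-4t\ge\tfrac35\kappa'd_{j+1}\ge6\kappa d_{j+1}.$$

Thus Lemma 6.1 applies to $z_1$. It moves $z_1$ by at most $2\kappa d_{m+1}\le20\kappa t/\kappa'$ and preserves $D_j>\kappa d_{j+1}$ for $J'\le j<m$. The resulting point belongs to $Z$. △

The next argument follows the scheme of Foran's lemma; see [21].

**Proposition 6.3 (size of the set $H$).** *The set $H$ is not σ-upper porous.*

**Proof.** Otherwise $H=\bigcup_{i\ge1}P_i$, where for some $c_i>0$

$$\limsup_{z\to x}\frac{\operatorname{dist}(z,P_i)}{|z-x|}>c_i\quad\text{for all }x\in P_i .$$

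We construct sets $H_i=H(G_i,J_i,\kappa_i)$ that contain deep points and, for $i\ge1$, miss $P_i$. Start with $G_0=\{|x|<1/4\}$, $J_0=j_1$, and $\kappa_0=3$.

Given $H_{i-1}$, take $\kappa_i\ge10\kappa_{i-1}$ with $25\kappa_{i-1}/\kappa_i<c_i$. Choose a deep point $x\in H_{i-1}$, outside $\overline{P_i}$ if possible. Choose $J_i>J_{i-1}$ such that $x\in O_j(\kappa_i)$ for $j\ge J_i$. Let $G_i$ be an open ball about $x$ of radius less than $1/i$ with

$$\overline{G_i}\subset G_{i-1}\cap\bigcap_{J_{i-1}\le j<J_i}O_j(\kappa_{i-1}),$$

and require it to miss $P_i$ if $x\notin\overline{P_i}$. Then $x\in H_i\subset H_{i-1}$.

If $x\notin\overline{P_i}$, then $H_i$ misses $P_i$ by construction. Otherwise all deep points of $H_{i-1}$ lie in $\overline{P_i}$, and Lemma 6.2 shows that no point of $H_i$ belongs to $P_i$.

The common point of the balls $G_i$ lies in $O_j(\kappa_i)$ whenever $j\ge J_i$. It therefore belongs to every $H_i$, and hence to $H\setminus\bigcup_iP_i$. This is a contradiction. △

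**Theorem 6.4 (failure of porosity in a reflexive locally uniformly convex space).** *In the separable, reflexive, locally uniformly convex space $(X,\|\cdot\|)$ there is a countable closed set $\Omega$ such that the set of points without a nearest point in $\Omega$ is not σ-upper porous. For the distance function of $\Omega$, estimate* (1.2) *fails at all these points.*

**Proof.** Let $(x^L)_{L\ge1}$ be a dense sequence of finitely supported points in $\{|x|<1/4\}$. Choose strictly increasing even integers $n_L\ge\max\{N_L,2j_1\}$, with $n_L$ beyond the support of $x^L$. Put

$$\gamma_L:=\eta_L+2^{3-L},\qquad t_L:=\tfrac12-a(x^L)+2\gamma_L,\qquad w_L:=x^L+t_Le_{n_L}.$$

The $n_L$th coordinate of $w_L$ is at least $1/4$, so $(w_L)$ has no convergent subsequence. Thus $\Omega:=\{w_L\mid L\in\mathbb N\}$ is closed.

Fix $z\in H$ and $L$. Let $s$ and $v$ be the coordinates of $z$ with indices $n_L$ and $n_L+1$, so that $|v|>3s^2$. Put $\hat z:=z-se_{n_L}\in U$. For $l\le L$, the set $A_l(x^L)\cup\{n_L,n_L+1\}$ is admissible and the union is disjoint. Hence (6.2) gives

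$$|w_L-z|\ge t_L-s+|v|+q_l(x^L)-q_l(\hat z),\qquad l\le L .$$

By (6.3) it follows that

$$|w_L-z|\ge t_L-s+3s^2+a_L(x^L)-a_L(\hat z).\tag{6.5}$$

We next show that

$$a_L(z)-a_L(\hat z)\ge s-s^2-\eta_L.\tag{6.6}$$

For $l\le L$ we have $q_l(z)-q_l(\hat z)=(s-\eta_l)^+$. If $s\le0$, the left-hand side of (6.6) therefore vanishes, and (6.6) holds. If $s>0$, take the largest $k\in\{0,\dots,L-1\}$ with $s\le\rho_k$. By (6.4) at $z$, and then (6.3),

$$a_L(z)-a_L(\hat z)\ge\min_{k<l\le L}(s-\eta_l)=s-\eta_{k+1}.$$

Either $k+1=L$ or $\eta_{k+1}=\rho_{k+1}^2<s^2$. This proves (6.6).

Combining (6.5), (6.6), and $|a-a_L|\le2^{2-L}$, we obtain

$$\|w_L-z\|\ge t_L+a(x^L)-a(z)-\gamma_L=\tfrac12-a(z)+\gamma_L\quad\text{for every }L .$$

On the other hand, along a subsequence with $x^L\to z$ we have $\|w_L-z\|\to\frac12-a(z)$, since $\|e_{n_L}\|\to1$. Thus the distance from $z$ to $\Omega$ equals $\frac12-a(z)$ and is not attained.

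Hence $H\subset E_0(\Omega)$, and Proposition 6.3 proves the first assertion. At every point of $E_0(\Omega)$ the right-hand side of (1.2) is empty, while the left-hand side is nonempty by [16, Corollary 2.25]. △
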